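# A Second Moment Proof of Asymptotic Normality for Kernel Regression under Weak Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkse (1999) estimates a *weakly separable* regression function $m\{x,g(z)\}$ by marginal integration, followed by a kernel regression on the estimated index. His main result gives the pointwise convergence rate and the limiting distribution in three cases.

I obtain all three cases from one expansion, proved with a first order Taylor inequality and second moment calculations. The proof uses no empirical process theory, no U–statistic theory, no sample splitting and no uniform convergence of the estimated index.

The statement makes explicit three conditions on which the original proof relies. The integration weight is square integrable. Both steps are confined to the interior of a region where the model is smooth and the design density is bounded away from zero. The index has a regular density at the point of estimation. I also add one bandwidth condition, which follows from the original ones for kernels of order at most six. An example shows that it cannot be weakened, and that without it the original statement is false for some higher order kernels.

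## 1 Introduction

Kernel regression loses precision quickly as regressors are added, and the usual remedy is to restrict the form of the regression function. Pinkse (1999) studies the restriction $a(x,z)=m\{x,g(z)\}$, where $g$ is scalar and both $m$ and $g$ are unknown. His main result, divided over his Theorems 5, 6 and 7, is that $a$ can be estimated at the rate of a regression with $\max(d_z,d_x+1)$ regressors instead of $d_x+d_z$. Under undersmoothing the limit is normal. The result is difficult because the last step uses a *generated regressor*, computed from the same sample, inside a kernel whose bandwidth shrinks.

This paper gives a short proof with three ingredients.

1. Given the regressors, the first step is linear in the errors. What is left over depends only on the regressors, and deleting one observation bounds both its mean and its variance.
2. A twice boundedly differentiable kernel with bounded support satisfies
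$$|k(u+v)-k(u)-k'(u)v|\le Cv^2/(1+u^2).$$
The factor $1/(1+u^2)$ keeps the remainder local however large $v$ is, so a pointwise mean square error for the first step suffices.
3. The linear term contains two double sums in the errors, whose second moments can be bounded directly.

These replace Pinkse's uniform laws of large numbers for the estimated index, his higher order expansion of the kernel and his U–statistic projection. The three cases need no separate treatment. The outside probabilistic tools are the Bernstein and Efron–Stein inequalities and the Lindeberg central limit theorem.

My statement differs from the printed one in two ways. First, I spell out conditions that the original proof uses without listing them. They concern the weight function, the observations that enter the last step, and the density of the index (sections 3 and 4). Second, the random denominator of the first step causes a bias of order $h_g^2/(nh_g^{d_x+d_z})$, where $h_g$ is the first step bandwidth. Pinkse's bandwidth conditions make this bias negligible for kernels of order at most six, but not in general. I cover every bandwidth sequence he allows for which it is small enough, and give one design in which his conclusions fail for all the others. His uniform convergence theorems are not treated here.

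Marginal integration was put forward by Linton and Nielsen (1995). Hengartner and Sperlich (2005) study its difficulties when there are many regressors, and Jacho–Chávez, Lewbel and Linton (2010) apply it to a related separable model. Early work on nonparametric generated regressors includes Rilstone (1996) and Ahn (1997). Sperlich (2009) starts from conditions on the bias and variance of the generated regressor, which is close in spirit to the approach taken here.

The closest general theory is that of Mammen, Rothe and Schienle (2012). They expand a local linear last step uniformly by empirical process methods, under a uniform first step rate, an entropy bound and subexponential errors. They also show that the last step averages first step noise down to a one–dimensional rate. My bound on $T_3$ in the appendix is an elementary version of that observation. Wu et al. (2026) avoid empirical process conditions by estimating the regressor on an independent sample. Chen, Syrgkanis and Austern (2022) replace sample splitting by leave–one–out stability in root–$n$ problems, and my bound on $T_4$ is a linear instance of their double centering. The basic decomposition, into the estimator with known index and a correction linear in the first step error, is Pinkse's.

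Sections 2 and 3 describe the model and the estimator. Section 4 states the results, section 5 shows that the added bandwidth condition is needed, and section 6 concludes. The appendix contains the proofs.

## 2 Weak Separability

The observations $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, are i.i.d. The dimensions of $X_i$ and $Z_i$ are $d_x\ge1$ and $d_z\ge2$, and $d=d_x+d_z$. Let $W_i=(X_i,Z_i)$ have density $f$, and write
$$a(w)=E(Y_1|W_1=w),\qquad U_i=Y_i-a(W_i),\qquad \sigma^2_{XZ}(w)=E(U_1^2|W_1=w).$$

Weak separability means that $a(s,t)$ depends on $t$ only through a scalar index, in which it is strictly increasing. The integral of $a(s,t)$ against a nonnegative weight $\lambda(s)$ is then an increasing transformation of the index, and can itself serve as the index. This is Pinkse's normalization, and I take the model to be
$$a(s,t)=m\{s,g(t)\},\qquad g(t)=\int a(s,t)\lambda(s)\,ds. \tag{1}$$
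The point of estimation $(x,z)$ is fixed throughout.

## 3 Estimation Method

Let $k$ be a product kernel with the dimension of its argument, and let $h_g,h_m$ be bandwidths. Put $K_j(w)=h_g^{-d}k\{(w-W_j)/h_g\}$ and
$$\hat f(w)=\frac1n\sum_jK_j(w),\qquad \hat a(w)=\frac{n^{-1}\sum_jK_j(w)Y_j}{\hat f(w)},\qquad \hat g(t)=\int\hat a(s,t)\lambda(s)\,ds .$$
A subscript $-i$ means that observation $i$ is dropped from every sum, while the factor $1/n$ is kept. The estimator is
$$\hat a_S(x,z)=\frac{\sum_i\hat w_iY_i}{\sum_i\hat w_i},\qquad
\hat w_i=k\Big(\frac{x-X_i}{h_m}\Big)\,k\Big(\frac{\hat g(z)-\hat g_{-i}(Z_i)}{h_m}\Big)\,I(Z_i\in\mathcal Z), \tag{2}$$
where $\mathcal Z$ is the set on which $g$ is estimated.

Pinkse does not display the indicator in (2). His Lemmas 3 and 9, however, apply a bound that is valid on $\mathcal Z$ to every $Z_i$ in the sum. Some such restriction is needed even to define the estimator. For instance, suppose that an element of $Z_i$ has Cauchy tails. With probability tending to one the most extreme observation has no neighbor within $h_g$, so that its $\hat g_{-i}(Z_i)$ is $0/0$. Whenever the excluded observations would have had weight zero with probability tending to one, the results below also hold without the indicator.

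## 4 Main Results

Section 4.1 bounds the first step error in mean square, and section 4.2 gives the limiting behavior of $\hat a_S$. The following rates appear:
$$\rho_g=(nh_g^{d_z})^{-1/2},\qquad \rho_m=(nh_m^{d_x+1})^{-1/2},\qquad \rho_n=\rho_g+\rho_m,$$
$$q_n=(nh_g^d)^{-1},\qquad \eta_n=h_g^2q_n,\qquad \delta_n=\rho_g+h_g^r+\eta_n .$$

### 4.1 Estimating $g$

**Assumption A** *There are a box $\mathcal B=\mathcal B_X\times\mathcal B_Z$ and a constant $c>0$ such that $f\ge2c$ on $\mathcal B$. The point $x$ is interior to $\mathcal B_X$. The set $\mathcal Z$ is a compact subset of the interior of $\mathcal B_Z$ and contains $z$. The weight $\lambda\ge0$ vanishes outside a compact subset $\mathcal X_0$ of the interior of $\mathcal B_X$, and $0<\int\lambda^2<\infty$.*

**Assumption B** *On $\mathcal B$, $\sigma_{XZ}^2$ is continuous and $E(|Y_1|^p\,|\,W_1=w)$ is bounded for some $p>2$.*

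**Assumption C** *The functions $f$ and $a$ have $r\ge2$ bounded derivatives in the interior of $\mathcal B$.*

**Assumption D** *The kernel is a product of copies of an even function $k_{(1)}$ with two bounded derivatives and support in $[-1,1]$. Moreover $\int k_{(1)}=1$ and $\int u^lk_{(1)}(u)du=0$ for $1\le l<r$.*

**Assumption E** *$h_g\to0$ and $nh_g^d/\log n\to\infty$.*

These correspond to Pinkse's Assumptions A–E. He imposes differentiability of the kernel just before his Assumption F, and the choice of $[-1,1]$ is a normalization. My Assumption E is weaker than his.

Keeping the support of $\lambda$ away from the boundary ensures that the kernel windows stay where Assumptions B and C apply, as his bias expansion also requires. Square integrability of $\lambda$ makes the variance $\sigma_J^2$ below finite. His Lemma 7 takes a Taylor expansion involving $\lambda$, whereas no smoothness of $\lambda$ is needed here.

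Let $\phi(y)=1/\max(y,c)$, which is bounded and Lipschitz, and let $M(w)=n^{-1}\sum_jK_j(w)\{a(W_j)-a(w)\}$. Define
$$B(t)=\int M(s,t)\,\phi\{\hat f(s,t)\}\lambda(s)ds,\qquad 
\ell_j(t)=\frac1n\int K_j(s,t)\,\phi\{\hat f(s,t)\}\lambda(s)ds,$$
$$e(t)=B(t)+\sum_j\ell_j(t)U_j. \tag{3}$$
Both $B$ and the $\ell_j$ depend on the regressors only.

**Theorem 1** *Under Assumptions A–E, with probability tending to one, $\hat g-g=e$ and $\hat g_{-i}-g=e_{-i}$ on $\mathcal Z$ for all $i$. Moreover, for some constant $C$, all large $n$ and all $t\in\mathcal Z$,*
$$|EB(t)|\le C(h_g^r+\eta_n),\qquad V\{B(t)\}\le Ch_g^2\rho_g^2,\qquad E\{e(t)^2\}\le C\delta_n^2 .$$
*The same bounds hold for $B_{-i}$ and $e_{-i}$.*

### 4.2 Properties of $\hat a_S$

**Assumption F** *$h_m\to0$, $\rho_m\to0$ and $\delta_n^2=o(h_m^2\rho_n)$.*

**Assumption G** *In a neighborhood of $\{x,g(z)\}$:*

- *the measure $P\{X_1\in ds,\ g(Z_1)\in d\gamma,\ Z_1\in\mathcal Z\}$ has a positive density $f_{XG}$ with $r-1$ bounded derivatives;*
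- *$m$ has $r$ bounded derivatives;*
- *$\sigma^2_{XG}(s,\gamma)=V\{Y_1|X_1=s,\ g(Z_1)=\gamma,\ Z_1\in\mathcal Z\}$ is continuous.*

Assumption G is the usual condition for the kernel regression with $g$ known. Pinkse relies on it when he appeals to standard theory for that regression. If $\mathcal Z$ contains all $t$ for which $g(t)$ is close to $g(z)$, then $f_{XG}$ and $\sigma_{XG}^2$ are the ordinary density and conditional variance.

For a suitable $\mathcal Z$, Assumption G follows from Assumptions A–C and $\partial g(z)/\partial z_1>0$, which is the form in which his Lemma 6 uses his Assumption G. Take for $\mathcal Z$ a small box around $z$, so narrow in $t_2,\dots,t_{d_z}$ that the level sets near $g(z)$ miss the two faces on which $t_1$ is constant. The change of variables $t\mapsto\{g(t),t_2,\dots,t_{d_z}\}$ has an inverse with $r$ bounded derivatives and a Jacobian with $r-1$. This gives the smoothness of $m$. Integrating out $t_2,\dots,t_{d_z}$ over their fixed range gives the other two properties.

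Let $\kappa_2=\int k_{(1)}^2$ and $\sigma_J^2(z)=\int\sigma^2_{XZ}(s,z)\lambda^2(s)/f(s,z)\,ds$, and set
$$\mathcal V_m=\frac{\kappa_2^{d_x+1}\sigma^2_{XG}\{x,g(z)\}}{f_{XG}\{x,g(z)\}},\qquad
\mathcal V_g=\Big[\frac{\partial m}{\partial g}\{x,g(z)\}\Big]^2\kappa_2^{d_z}\sigma_J^2(z).$$

**Theorem 2** *Under Assumptions A–G,*
$$\hat a_S(x,z)-a(x,z)=\rho_m\zeta_{mn}+\rho_g\zeta_{gn}+O_p(h_m^r+h_g^r+\eta_n)+o_p(\rho_n),$$
*where $(\zeta_{mn},\zeta_{gn})\xrightarrow{\mathcal L}N\{0,\operatorname{diag}(\mathcal V_m,\mathcal V_g)\}$.*

Theorem 2 does not require either step to dominate. To recover Pinkse's three cases, let $\Gamma=0,\ 1/2,\ 1$ according as $d_z$ is less than, equal to or greater than $d_x+1$.

**Assumption F′** *The bandwidths satisfy*
$$h_g^{2r}=o\big(h_m^2\,h_g^{r\Gamma}h_m^{r(1-\Gamma)}\big),\qquad \rho_g^2+q_n^2=o\big(h_m^2\,\rho_g^{\Gamma}\rho_m^{1-\Gamma}\big). \tag{4}$$
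*The ratios $h_g/h_m$ and $\rho_g/\rho_m$ tend to zero if $\Gamma=0$, and to infinity if $\Gamma=1$.*

This is a rearrangement of five of the eight conditions in Pinkse's display (6), with logarithms dropped: the first three on the left and the last two on the right. The remaining three serve his higher order expansion and are not needed.

Let $d^*=\max(d_z,d_x+1)$. Call $h_m$ a *leading* bandwidth if $\Gamma\le1/2$, and $h_g$ a leading bandwidth if $\Gamma\ge1/2$.

**Theorem 3** *Let Assumptions A–E, F′ and G hold.*

*(i) If each leading bandwidth is of exact order $n^{-1/(2r+d^*)}$ and $\eta_n=O(\rho_n)$, then*
$$n^{r/(2r+d^*)}\{\hat a_S(x,z)-a(x,z)\}=O_p(1).$$

*(ii) If each leading bandwidth equals $n^{-1/(2r+d^*)-\varepsilon}\{1+o(1)\}$ for some $\varepsilon>0$, and $\eta_n=o(\rho_n)$, then*
$$n^{r/(2r+d^*)-\varepsilon d^*/2}\{\hat a_S(x,z)-a(x,z)\}\xrightarrow{\mathcal L}N(0,\mathcal V),\qquad
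\mathcal V=\begin{cases}\mathcal V_m,&d_z<d_x+1,\\ \mathcal V_g,&d_z>d_x+1,\\ \mathcal V_m+\mathcal V_g,&d_z=d_x+1.\end{cases}$$

*If $r\le6$ or $d_x\le2$, the conditions on $\eta_n$ follow from the other hypotheses.*

The three cases are Pinkse's Theorems 5, 6 and 7, in that order.

## 5 Choice of Bandwidths

The condition on $\eta_n$ is absent from Pinkse (1999). His proof of Theorem 5 applies Lemma 6, which concerns a linearization of $\hat g$, to $\hat g$ itself. His bound on the difference contains a term of order $q_n\log n$, which his bandwidth conditions do not always make negligible. Theorem 3 restricts only the smaller quantity $\eta_n=h_g^2q_n$. When $d_z\ge d_x+1$, for example, the restriction in part (i) reads $r\ge d_x-2$.

No weaker restriction will do. Let $W_1$ be uniform on $\mathcal B=[-\frac12,\frac12]^d$, and let $U_1=\pm1$ with equal probability, independently of $W_1$. Take any $\lambda$ as in Assumption A with $\int\lambda=1$, and set
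$$a(s,t)=g(t)=\sum_{l=1}^{d_z}t_l^2+t_2^4,\qquad x=0,\qquad z=(\tfrac18,0,\dots,0),\qquad\mathcal Z=[-\tfrac14,\tfrac14]^{d_z}. \tag{5}$$

**Theorem 4** *Design (5) satisfies Assumptions A–C and G. Under Assumptions D–F there is a constant $c^*>0$ such that, in this design,*
$$\hat a_S(x,z)-a(x,z)=\rho_m\zeta_{mn}+\rho_g\zeta_{gn}+\{c^*+o_p(1)\}\eta_n+O_p(h_m^r+h_g^r)+o_p(\rho_n).$$
*Hence, given the other hypotheses of Theorem 3, each of its conclusions holds in this design only if the corresponding condition on $\eta_n$ holds. If $\int|k_{(1)}|<2$, the same is true without the indicator in (2).*

Kernels with $\int|k_{(1)}|<2$ exist for every $r$. Start from a very narrow smooth even density, and remove its small moments by adding small multiples of fixed smooth even functions.

For a concrete case take $d_x=13$, $d_z=14$, $r=10$ and $h_g=h_m=h=n^{-1/34}$. Then $\rho_g=\rho_m=h^{10}$ and $q_n=h^7$, so (4) holds with a power of $h$ to spare. Pinkse's three remaining conditions hold because $h^r$, $\rho_g\log n$ and $q_n\log n$ are all $o(h^3)$. His Assumption E holds with $p$ close to 2. His Theorem 7(i) asserts an error of order $h^{10}$, but the error is of exact order $\eta_n=h^9$.

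## 6 Conclusions

Under the conditions of section 4, the pointwise limit theory of the weakly separable kernel estimator follows from first and second moments. One expansion covers all combinations of dimensions. It also isolates the bias caused by the first step denominator, and so determines for which of Pinkse's bandwidths his rates and limits are valid.

## A Proofs

Write $h=h_g$ and $b=h_m$, and let $|\cdot|$ be the maximum norm. Constants $C$ depend neither on $n$ nor on points of evaluation. I take $n$ so large that all kernel windows around $(\mathcal X_0\cup\{x\})\times\mathcal Z$ lie in the interior of $\mathcal B$, where $f$ and $a$ are bounded. Given $\mathcal W=(W_1,\dots,W_n)$, the $U_j$ are independent and centered, and those with $W_j\in\mathcal B$ have bounded $p$-th moments.

Two standard inequalities are used (Boucheron et al., 2013, chapters 2 and 3).

- *Bernstein.* The mean of $n$ i.i.d. centered variables, bounded by $H$ and with variance at most $v$, exceeds $\tau$ in absolute value with probability at most $2\exp\{-n\tau^2/(2v+2H\tau/3)\}$.
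- *Efron–Stein.* If $S$ is a square integrable function of independent variables, and $S_j$ is a function of all but the $j$-th, then $V(S)\le\sum_jE(S-S_j)^2$.

### Proof of Theorem 1

*Denominators.* Let $w\in\mathcal X_0\times\mathcal Z$. Both $|K_j(w)|$ and its variance are at most $Ch^{-d}$. By Bernstein's inequality and Assumption E, $P\{|\hat f(w)-E\hat f(w)|>\tau\}$ vanishes faster than any power of $n$, uniformly in $w$, for each $\tau>0$.

The function $\hat f-E\hat f$ has Lipschitz constant at most $Ch^{-d-1}\le Cn^2$, and $E\hat f\to f$ uniformly. A union bound over a grid of mesh $n^{-3}$ therefore gives
$$\sup_{\mathcal X_0\times\mathcal Z}|\hat f-f|=o_p(1). \tag{6}$$
Also $|\hat f_{-i}-\hat f|\le Cq_n$. So with probability tending to one, $\hat f$ and all $\hat f_{-i}$ exceed $c$ on $\mathcal X_0\times\mathcal Z$. On that event $\phi$ acts as the reciprocal, which proves the first claim.

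*Weights.* Let $L_j(t)=n^{-1}\int|K_j(s,t)|\lambda(s)ds$, which depends on $W_j$ only. By the Schwarz inequality, $n^2L_j(t)^2\le Ch^{-d_z}\int|K_j(s,t)|\lambda^2(s)ds$. Since $E|K_j(w)|\le C$,
$$|\ell_j(t)|\le CL_j(t),\qquad nE\{L_j(t)^2\}\le C\rho_g^2,\qquad L_j(t)=0\ \text{ if }|Z_j-t|>h. \tag{7}$$

*Mean of $B$.* Fix $w$ and put
$$A(u)=\{a(w+hu)-a(w)\}f(w+hu),\qquad \psi(y)=E\phi\{\hat f_{-1}(w)+y\}.$$
Conditioning on $W_1=w+hu$ gives
$$E[M(w)\phi\{\hat f(w)\}]=\psi(0)\int k(u)A(u)du+\int k(u)\big[\psi\{q_nk(u)\}-\psi(0)\big]A(u)du. \tag{8}$$
The first term is $O(h^r)$, because $A(0)=0$ and $k$ has order $r$. In the second, the factor multiplying $A(u)$ is even and $O(q_n)$, while $A(u)+A(-u)=O(h^2)$. That term is therefore $O(\eta_n)$. Integrating against $\lambda$ gives the bound on $EB(t)$.

*Variance of $B$.* We have $|a(W_j)-a(w)|\le Ch$ whenever $K_j(w)\ne0$. As $\phi$ is bounded and Lipschitz, at each $w$
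$$|M\phi(\hat f)-M_{-j}\phi(\hat f_{-j})|\le Cn^{-1}|K_j|\,(h+|M_{-j}|).$$
Here $M_{-j}$ is independent of $W_j$, and
$$EM_{-j}^2\le Ch^2E\Big(n^{-1}\sum_i|K_i|\Big)^2\le Ch^2(1+q_n).$$
Minkowski's integral inequality, applied given $W_j$, yields $E[\{B(t)-B_{-j}(t)\}^2|W_j]\le Ch^2L_j(t)^2$. By the Efron–Stein inequality and (7), $V\{B(t)\}\le Ch^2\rho_g^2$.

Finally, $E\{e(t)^2\}\le E\{B(t)^2\}+CnE\{L_1(t)^2\}\le C\delta_n^2$. The same calculations apply when the sums have $n-1$ terms. □

### Notation and three lemmas

Write $a_0=a(x,z)$ and $g_0=g(z)$. Let $f_0$ and $m'_0$ be the values of $f_{XG}$ and $\partial m/\partial g$ at $(x,g_0)$. Define
$$\pi_i=b^{-d_x-1}k\Big(\frac{x-X_i}b\Big)I(Z_i\in\mathcal Z),\qquad u_i=\frac{g_0-g(Z_i)}b,\qquad \chi(s)=\frac{\lambda(s)}{f(s,z)},$$
with $\chi=0$ outside $\mathcal X_0$. The two leading terms will be
$$S_m=\frac1n\sum_i\pi_ik(u_i)U_i,\qquad S_g=\rho_g^2\sum_ik\Big(\frac{z-Z_i}h\Big)\chi(X_i)U_i .$$
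The lemmas are proved under Assumptions A–G.

**Lemma 1** *$\sum_j\ell_j(z)U_j=S_g+o_p(\rho_g)$.*

*Proof:* Replace $\phi(\hat f)$ by $1/f$ in $\ell_j(z)$. Given $\mathcal W$, the resulting change in the sum is centered, with variance at most $C\sup|\phi(\hat f)-1/f|^2\sum_jL_j(z)^2$. This is $o_p(\rho_g^2)$ by (6) and (7).

The new sum is $S_g$ with $\chi$ replaced by its convolution $\chi_h$ with $h^{-d_x}k(\cdot/h)$. It differs from $S_g$ by a centered term with variance at most $C\rho_g^2\int(\chi_h-\chi)^2$. The integral tends to zero because $\chi$ is square integrable. □

**Lemma 2** *Let $\zeta_{mn}=S_m/(f_0\rho_m)$ and $\zeta_{gn}=m_0'S_g/\rho_g$. Then $(\zeta_{mn},\zeta_{gn})\xrightarrow{\mathcal L}N\{0,\operatorname{diag}(\mathcal V_m,\mathcal V_g)\}$.*

*Proof:* Write $S_m/\rho_m=\sum_ic_m(W_i)U_i$ and $S_g/\rho_g=\sum_ic_g(W_i)U_i$. By substitution and dominated convergence, their variances tend to $\kappa_2^{d_x+1}\sigma^2_{XG}(x,g_0)f_0$ and $\kappa_2^{d_z}\sigma_J^2(z)$. Since $c_m(W_1)=0$ unless $|X_1-x|\le b$, the Schwarz inequality bounds their squared covariance by
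$$CnE\{c_g(W_1)^2I(|X_1-x|\le b)\}\le C\int_{|s-x|\le b}\lambda^2(s)ds\to0 .$$

For either coefficient $c_\bullet$ and any $\tau>0$, Assumption B bounds the Lindeberg sum at level $\tau$ by $CnE\{c_\bullet^2\min(1,|c_\bullet/\tau|^{p-2})\}$. For $c_m$ this tends to zero, since $nEc_m^2\le C$ and $|c_m|\le C\rho_m$. For $c_g$ it is at most $C\int\lambda^2\min\{1,(\rho_g\lambda/\tau)^{p-2}\}$, which tends to zero by dominated convergence. The multivariate Lindeberg theorem applies. □

**Lemma 3** *For all real $u$ and $v$,*
$$|k(u+v)-k(u)-k'(u)v|\le \frac{Cv^2}{1+u^2}.$$
*Moreover, $E\{|\pi_1|/(1+u_1^2)\}\le C$.*

*Proof:* For $|u|\le2$ use Taylor's theorem. For $|u|>2$ the left side is $|k(u+v)|$. This is bounded, and it vanishes unless $|v|\ge|u|/2$, in which case $5v^2\ge1+u^2$.

For the second claim fix a small $\tau>0$. Since $f_{XG}$ is bounded near $(x,g_0)$, the event $|g(Z_1)-g_0|\le\tau$ contributes at most $C\int(1+u^2)^{-1}du$. Its complement contributes at most $(b/\tau)^2E|\pi_1|\le Cb$. □

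### Proof of Theorem 2

Put $e_0=e(z)$. For $Z_i\in\mathcal Z$ put
$$e_i=e_{-i}(Z_i)=B_i+\sum_{j\ne i}\ell_{ij}U_j,$$
where $B_i=B_{-i}(Z_i)$ and the $\ell_{ij}$ are the leave–one–out weights in (3), so that $|\ell_{ij}|\le CL_j(Z_i)$. For $Z_i\notin\mathcal Z$ set these quantities to zero. The function $e_{-i}$ is independent of observation $i$, so Theorem 1 gives
$$e_0=O_p(\delta_n),\qquad E(e_i^2|W_i,Y_i)\le C\delta_n^2. \tag{9}$$
Also by Theorem 1, with probability tending to one $\hat a_S(x,z)-a_0=\hat N/\hat D$, where
$$\hat N=\frac1n\sum_i\pi_ik\Big(u_i+\frac{e_0-e_i}b\Big)(Y_i-a_0),\qquad \hat D=\frac1n\sum_i\pi_ik\Big(u_i+\frac{e_0-e_i}b\Big).$$
Since $\rho_n\to0$, Assumption F implies $\delta_n/b\to0$.

*Linearization.* Let
$$\omega_i=\pi_ik'(u_i)/b,\qquad \mu_i=a(W_i)-a_0,\qquad \nu_i=\omega_i\mu_i .$$
Both $\pi_ik(u_i)$ and $\omega_i$ vanish outside the event $\{|X_i-x|\le b,\ |u_i|\le1,\ Z_i\in\mathcal Z\}$. This event has probability at most $Cb^{d_x+1}$, and on it $|\mu_i|\le Cb$ by (1) and Assumption G. Hence
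$$E|\omega_1|\le\frac Cb,\qquad \frac{E\omega_1^2}n\le\frac{C\rho_m^2}{b^2},\qquad |\nu_1|\le Cb^{-d_x-1},\qquad E|\nu_1|\le C,\qquad\frac{E\nu_1^2}n\le C\rho_m^2. \tag{10}$$

Expand the kernel to first order around $u_i$. By Lemma 3 and (9), the remainders in $\hat N$ and $\hat D$ are at most
$$\frac C{nb^2}\sum_i\frac{|\pi_i|(1+|Y_i|)}{1+u_i^2}\,(e_0^2+e_i^2)=O_p(\delta_n^2/b^2)=o_p(\rho_n).$$
In $\hat D$ the linear term is $O_p(\delta_n/b)$ by (9) and (10). The leading term has mean tending to $f_0$ and variance $O(\rho_m^2)$. Thus $\hat D=f_0+o_p(1)$.

In $\hat N$, substitute $Y_i-a_0=\mu_i+U_i$ to obtain
$$\hat N=S_m+T_0+T_1+T_2-T_3-T_4+o_p(\rho_n),$$
where
$$T_0=\frac1n\sum_i\pi_ik(u_i)\mu_i,\qquad T_1=\frac1n\sum_i\nu_i\{B(z)-B_i\},$$
$$T_2=\Big(\frac1n\sum_i\nu_i\Big)\sum_j\ell_j(z)U_j+\frac{e_0}n\sum_i\omega_iU_i,$$
$$T_3=\frac1n\sum_jU_j\sum_{i\ne j}\nu_i\ell_{ij},\qquad T_4=\frac1n\sum_i\omega_iU_ie_i .$$

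*The bias terms $T_0$ and $T_1$.* The variance of $T_0$ is $O(b^2\rho_m^2)$. Its mean is $\iint k(s)k(u)Q(s,u)\,ds\,du$, where
$$Q(s,u)=\{m(x-bs,g_0-bu)-a_0\}\,f_{XG}(x-bs,g_0-bu).$$
Expand the first factor, which is $O(b)$, to degree $r-1$, and the second to degree $r-2$. Up to $O(b^r)$, $Q$ is then a polynomial of degree less than $r$ with no constant term. Hence $T_0=O(b^r)+o_p(\rho_m)$.

Let $\bar B(t)=EB_{-1}(t)$. By (10) and Theorem 1, applied to $B_i$ given $W_i$,
$$T_1=\frac1n\sum_i\nu_i\{EB(z)-\bar B(Z_i)\}+O_p(h\rho_g)=O_p(h^r+\eta_n)+o_p(\rho_g). \tag{11}$$

*The term $T_2$.* Since $\int k'(u)du=0$ and $\int uk'(u)du=-1$,
$$E\nu_1=\frac1b\iint k(s)k'(u)Q(s,u)\,ds\,du\to f_0m_0'.$$
By (10), $n^{-1}\sum_i\nu_i=f_0m_0'+o_p(1)$ and $n^{-1}\sum_i\omega_iU_i=O_p(\rho_m/b)$. With Lemma 1, (9) and $S_g=O_p(\rho_g)$,
$$T_2=f_0m_0'S_g+o_p(\rho_g)+O_p(\rho_m\delta_n/b)=f_0m_0'S_g+o_p(\rho_n).$$

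*The term $T_3$.* By (7) and the Schwarz inequality, for $t,t'\in\mathcal Z$,
$$nE\{L_j(t)L_j(t')\}\le C\rho_g^2\,I(|t-t'|\le2h).$$
The event $\{|X_2-x|\le b,\ |Z_2-t|\le2h,\ Z_2\in\mathcal Z\}$ has probability at most $Cb^{d_x}h^{d_z}$. So by (10), $E\{|\nu_2|I(|Z_2-t|\le2h)\}\le Ch^{d_z}/b$ for every $t$. Conditioning first on $\mathcal W$ and then on $(W_i,W_l)$,
$$\begin{aligned}
ET_3^2&\le\frac C{n^2}\sum_{i,l}\ \sum_{j\ne i,l}E\{|\nu_i\nu_l|L_j(Z_i)L_j(Z_l)\}\\
&\le C\rho_g^2\Big[\frac{E\nu_1^2}n+E\{|\nu_1\nu_2|I(|Z_1-Z_2|\le2h)\}\Big]\\
&\le C\Big(\rho_g^2\rho_m^2+\frac1{nb}\Big)=C\rho_m^2(\rho_g^2+b^{d_x})=o(\rho_m^2).
\end{aligned}$$

*The term $T_4$.* Write $\sigma_i^2=\sigma_{XZ}^2(W_i)$. Given $\mathcal W$, $e_i$ is affine in the errors and does not involve $U_i$. For $i\neq j$ with $\omega_i\omega_j\ne0$, it follows that
$$E(U_ie_iU_je_j|\mathcal W)=\ell_{ij}\ell_{ji}\sigma_i^2\sigma_j^2 .$$
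Since $2|\omega_i\ell_{ij}\omega_j\ell_{ji}|\le\omega_i^2\ell_{ij}^2+\omega_j^2\ell_{ji}^2$, the off–diagonal terms of $E(n^2T_4^2|\mathcal W)$ sum to at most
$$\sum_i\omega_i^2\sigma_i^2\sum_{j\ne i}\ell_{ij}^2\sigma_j^2\le\sum_i\omega_i^2\sigma_i^2E(e_i^2|\mathcal W).$$
The right side is the sum of the diagonal terms. By (9) and (10),
$$ET_4^2\le\frac2nE(\omega_1^2\sigma_1^2e_1^2)\le C\rho_m^2\delta_n^2/b^2=o(\rho_m^2).$$

Collecting terms,
$$\hat N=f_0(\rho_m\zeta_{mn}+\rho_g\zeta_{gn})+T_1+O(b^r)+o_p(\rho_n). \tag{12}$$
Divide by $\hat D=f_0+o_p(1)$, and use (11) and Lemma 2. □

### Proof of Theorem 3

If $\Gamma=0$, then $b\to0$ and $h=o(b)$, so eventually $nb^{d_x+1}\ge nh^d\to\infty$. If $\Gamma>0$, then $b=O(h)$ and $\rho_m=O(\rho_g)$. In every case $b\to0$ and $\rho_m\to0$.

For a leading bandwidth $h_*$, the product $h_*^r(nh_*^{d^*})^{1/2}$ is bounded in (i) and tends to zero in (ii). The other bandwidth is $O(h_*)$. Hence $h^r+b^r$ is $O(\rho_n)$ in (i) and $o(\rho_n)$ in (ii). Both geometric means in (4) are therefore $O(\rho_n)$. As $\eta_n\le q_n$ eventually, (4) implies Assumption F.

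Now apply Theorem 2. We have $\rho_g=o(\rho_m)$ if $\Gamma=0$, and $\rho_m=o(\rho_g)$ if $\Gamma=1$. In (i), $\rho_n$ is thus of order $n^{-r/(2r+d^*)}$. In (ii), the normalizing factor times $(\rho_m,\rho_g)$ tends to $(1,0)$, $(1,1)$ or $(0,1)$ for $\Gamma=0$, $1/2$ or $1$ respectively. Both conclusions follow.

For the last claim, (4) gives $q_n=o(b\rho_n^{1/2})$, and $h$ and $b$ are $O(\rho_n^{1/r})$. So $\eta_n=o(\rho_n^{3/r+1/2})$, which is $o(\rho_n)$ when $r\le6$. When $d_x\le2$, $\eta_n=\rho_g^2h^{2-d_x}=o(\rho_g)$. □

### Proof of Theorem 4

Assumptions A–C hold with $f=1$ and $c=1/2$. Also $m(s,\gamma)=\gamma$ and $\sigma^2_{XG}=1$. The level sets of $g$ near $g_0=1/64$ are compact, lie in the interior of $\mathcal Z$ and contain no critical point. Write $Z_{i2}$ for the second element of $Z_i$. By the coarea formula, the measures $P\{g(Z_1)\in d\gamma\}$ and $E[Z_{12}^2I\{g(Z_1)\in d\gamma\}]$ have smooth positive densities near $g_0$. The first gives Assumption G. Denote the second by $f^*$.

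In (8), $\hat f_{-1}(w)\to1$ in probability, and its distribution does not depend on $w$. The function $\phi$ is Lipschitz, and it is continuously differentiable near 1 with $\phi'(1)=-1$. Hence, uniformly,
$$\psi\{q_nk(u)\}-\psi(0)=-q_nk(u)+o(q_n).$$
With $\kappa^*=\kappa_2^{d-1}\int u^2k_{(1)}^2(u)du>0$, direct calculation gives $\int k^2A=\kappa^*h^2(d_z+6t_2^2)+O(h^4)$. The $o(q_n)$ term above is even in $u$, so it contributes $o(\eta_n)$ to (8). Thus, uniformly on $\mathcal Z$, both $EB(t)$ and $\bar B(t)$ equal
$$-\kappa^*\eta_n(d_z+6t_2^2)+o(\eta_n)+O(h^r).$$
Since $z_2=0$, (11) becomes
$$T_1=6\kappa^*\eta_n\,\frac1n\sum_i\nu_iZ_{i2}^2+o_p(\eta_n)+O_p(h^r)+o_p(\rho_g).$$
Here $\nu_i=-\pi_iu_ik'(u_i)$. The average therefore has variance $O(\rho_m^2)$ and mean
$$-\int uk'(u)f^*(g_0-bu)du\to f^*(g_0).$$
By (12), the expansion holds with $c^*=6\kappa^*f^*(g_0)/f_0$.

The proof of Theorem 3 verified Assumption F and bounded $h^r+b^r$ without using the conditions on $\eta_n$. If $\eta_n/\rho_n$ is unbounded, the normalized error in (i) therefore diverges along a subsequence. If $\eta_n/\rho_n$ does not tend to zero, then along a subsequence the normalized error in (ii) either diverges or has a normal limit with positive mean.

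Finally, suppose that $\int|k_{(1)}|<2$. The negative part of $k_{(1)}$ then has mass less than $1/4$ on each half line, so $\int_{-\infty}^vk_{(1)}>1/4$ for all $v\ge0$. Hence $E\hat f\ge4^{-d_z}$ on $\mathcal X_0\times\mathcal B_Z$, boundary included. On the same set, $n^{-1}\sum_jK_j(w)\{Y_j-a(w)\}$ has mean $O(h)$.

Since $Y_j$ is bounded, the Bernstein and grid argument for (6) applies both to this sum and to $\hat f$. Deleting one observation changes either by $O(q_n)$. It follows that $\max_i|\hat g_{-i}(Z_i)-g(Z_i)|=o_p(1)$. Outside $\mathcal Z$ we have $g>1/16>g_0$. So with probability tending to one, every observation excluded by the indicator in (2) has weight zero anyway. □
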